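# A short identifiability proof for self-modeling warping functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article gives a short proof that the self-modeling registration model of Gervini and Gasser is identifiable when the structural mean is bounded and piecewise strictly monotone and the score matrix has full column rank. The warping functions are read off from the level sets of the expected curves, and the components from the directions of the columns of one coefficient matrix. For the second step it is enough that the score columns be nonzero and that adjacent ones point in different directions. As a by-product of our study of the model, we show that the $O(n^{-1})$ bound claimed for the asymptotic covariance fails under its original assumptions, and we prove it under additional lower bounds on the scaling factors and the score variances.

KEY WORDS: Curve registration; Identifiability; Landmarks; Time warping.

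## 1 Introduction

The curves in a functional data set often show the same features at different times and with different intensities. In a sample of growth velocities, for instance, both the age and the size of the pubertal spurt change from child to child. A registration model attributes the first kind of variation to warping functions and the second to amplitude parameters. Estimating them separately makes sense only if the curves admit a single decomposition of this form.

Gervini and Gasser (2004) proposed a model in which each curve is a scaled and warped copy of a structural mean, and the warping functions share a few spline components. Their paper has no numbered theorems. We take as its main theorem the identifiability of this model (their Appendices A.1 and A.2), on which their asymptotic theory rests. The theorem has two parts: the expected curves determine the mean, the scaling factors and the warping functions; and the warping functions determine the components and the scores.

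For the first part, Gervini and Gasser compare two representations and state that the time change linking them is the same for all curves. This is the essential step, and it is attributed to piecewise monotonicity without further argument. Wu (2026, Proposition 3) proves a statement of the required type, for diffeomorphisms and without scaling factors. A different route is taken by Chakraborty and Panaretos (2021), and shortened in places by Fu and Heckman (2019). They treat random warps of a continuously differentiable template, by forming the normalized cumulative variation of each curve, showing how it transforms under warping, inverting it and taking expectations.

For the second part, Gervini and Gasser construct the transition matrix between two sets of components, prove that it is orthogonal, examine the ways in which blocks of coefficients can overlap, and finish by induction. The last steps can be shortened by recalling that a nonnegative orthogonal matrix is a permutation; see Paul and Chen (2016) for a related uniqueness result. The transition matrix, the rank argument and an ordering argument are then still needed.

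In this article we compute the parameters directly, in one paragraph for each part. The first uses the fact that an increasing bijection between finite sets sends the $l$th point to the $l$th point. The second uses the fact that a positive multiple of a vector has the same direction as the vector. We need no comparison of two representations, no derivatives or total variation, and no orthogonal matrices.

The ingredients have precedents. Matching landmarks with their averages is the idea of landmark registration (Kneip and Gasser, 1992), and averaging inverses of monotone summaries is central to Liu and Müller (2004) and Chakraborty and Panaretos (2021). Bhaumik et al. (2015) count level crossings in a two-curve registration problem. The link between orthogonal nonnegative factorization and grouping columns by direction is developed by Pompili et al. (2014).

## 2 Identifiability of self-modeling registration

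### 2.1 The model

Let $T$ be a compact interval. The sample curves are

$$x_i(t)=a_i\mu(v_i(t))+\varepsilon_i(t),\qquad t\in T,\quad i=1,\ldots,n, \tag{1}$$

where each $v_i$ is an increasing bijection of $T$ with inverse $w_i$. With a bar denoting the average over $i$, the constraints are $E\{\varepsilon_i(t)\}=0$, $a_i\neq0$, $\bar a=1$ and $\bar w(t)=t$. The distribution of the data determines the expected curves $f_i(t)=E\{x_i(t)\}$, which satisfy $f_i\circ w_i=a_i\mu$.

The warping functions are self-modeling if

$$w_i(t)=t+\sum_{j=1}^q s_{ij}\,\mathbf c_j^\top\boldsymbol\beta(t). \tag{2}$$

Here $\boldsymbol\beta=(\beta_1,\ldots,\beta_p)^\top$ is a given B-spline basis, with $\beta_2,\ldots,\beta_{p-1}$ vanishing at the ends of $T$. The $\mathbf c_j$ are unit vectors with a block structure: for some delimiters $2=K_1<\cdots<K_{q+1}=p$, the entry $c_{jk}$ is positive if $K_j\le k<K_{j+1}$ and zero otherwise. We write $C$ for the matrix with rows $\mathbf c_j^\top$, and $S=(s_{ij})$ for the $n\times q$ score matrix. Its columns $S_1,\ldots,S_q$ have mean zero.

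We will use two conditions:

1. The function $\mu$ is bounded, and $T$ is a finite union of intervals on each of which $\mu$ is strictly monotone.
2. No $S_j$ is zero, and no $S_{j+1}$ is a positive multiple of $S_j$.

Condition 1 is the original assumption of piecewise monotonicity without flat parts. Boundedness is automatic if $\mu$ is continuous or the intervals are closed. It excludes only cases such as $\mu(t)=t/(1-t)$ on $[0,1)$ with $\mu(1)=0$, where every positive multiple of $\mu$ is also a warp of $\mu$ and identifiability fails. Condition 2 is weaker than the original assumption that $S$ has rank $q$.

**Theorem 1.** *(a) In model (1) under condition 1, the expected curves $f_1,\ldots,f_n$ determine $\mu$ and all the $a_i$ and $w_i$.*

*(b) In model (2) under condition 2, the warping functions $w_1,\ldots,w_n$ determine $q$, the delimiters, $C$ and $S$.*

The complete proof is in Appendices A.1 and A.2.

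The original assumptions need to hold only for the true parameters. Any competing mean has the form $f_1\circ w_1^*/a_1^*$, so it inherits condition 1. If $S$ has rank $q$, then so does $SC$, and hence so does the score matrix of any competitor with $q$ components.

Gervini and Gasser also describe their assumption on $\mu$ in terms of isolated local extrema. For a continuous $\mu$, this wording might be read as allowing infinitely many extrema. Appendix A.3 covers that reading as well: part (a) holds for every continuous $\mu$ that is constant on no interval.

### 2.2 Identifiability and landmark registration

Landmark registration prescribes a warping function at a few points and interpolates between them. For the expected curves no interpolation is needed, because every point can serve as a landmark. Remove the scaling factors by setting

$$g_i=|f_i|/\sup|f_i|,$$

and for each level $z$ let $\tau_{i1}(z)<\tau_{i2}(z)<\cdots$ be the solutions of $g_i(t)=z$. Appendix A.1 shows that

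$$w_i(\bar\tau_{\cdot l}(z))=\tau_{il}(z), \tag{3}$$

and that the average landmarks $\bar\tau_{\cdot l}(z)$ fill all of $T$.

### 2.3 Order of the asymptotic covariance

This subsection is not needed for Theorem 1. Gervini and Gasser (2004, Section 2.5) obtain consistency and asymptotic normality from identifiability and general M-estimation theory, under regularity conditions that they leave unspecified. We do not revisit that deduction. Their remaining calculation, on how the asymptotic covariance depends on $n$, needs a correction and can also be shortened.

Let $\mu=\mathbf d^\top\tilde{\boldsymbol\beta}$ for a second spline basis $\tilde{\boldsymbol\beta}$, and let both bases be continuously differentiable. Parameterize $\mathbf c_j$ by the vector $\mathbf y_j$ with entries $\log(c_{jk}/c_{jK_j})$, $K_j<k<K_{j+1}$. The bases, $\mathbf d$, $C$ and the error variance $\sigma^2$ do not depend on $n$.

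A dot will denote the derivative along a direction in parameter space. The limiting expected Hessian $A_n$ of the least squares criterion is the matrix of the quadratic form $Q/\sigma^2$, where

$$Q=\sum_{i=1}^n\int_T\dot f_i(t)^2\,dt.$$

We eliminate $a_n$ and the last row of $S$ by the constraints, so that $\sum_i\dot a_i=0$ and $\sum_i\dot s_{ij}=0$. (Without the constraints, rescaling $\mu$ against the $a_i$ makes $A_n$ singular.) Let $A_n^{11}$ be the block of $A_n^{-1}$ corresponding to $(\mathbf d,\mathbf y_1,\ldots,\mathbf y_q)$.

The original claim is that $A_n^{11}=O(n^{-1})$ if $\sum_ia_i^2=O(n)$, $\sum_{i,j}s_{ij}^2=O(n)$ and $w_i'\ge\delta>0$. These assumptions allow almost all curves to be unwarped, and Appendix A.4 shows that the claim can then fail. The following version holds.

**Theorem 2.** *In the setting of this subsection, assume condition 1, $\sum_ia_i^2=O(n)$ and $w_i'\ge\delta$ for a fixed $\delta>0$. Assume in addition that $|a_i|\ge\delta$ and $\|S_j\|^2\ge\delta n$ for all $i$ and $j$. Then $A_n$ is invertible and $A_n^{11}=O(n^{-1})$.*

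The proof, also in Appendix A.4, replaces the calculation of second derivatives and partitioned inverses by the expansion of a square.

## 3 Example: three components from two curves

Since the scores are centered, the original rank assumption requires $n>q$. Condition 2 can hold with $n=2$ and any $q$. Take $p=7$ and, for a small $\epsilon>0$,

$$w_1(t)-t=t-w_2(t)=\epsilon\,(0,3,4,-1,5,12,0)\,\boldsymbol\beta(t).$$

With two curves, a change of direction is just a change of sign, so the blocks are $\{2,3\}$, $\{4\}$ and $\{5,6\}$. Normalizing within blocks gives the nonzero coefficients $(3,4)/5$, $1$ and $(5,12)/13$. The score vectors are $\pm\epsilon(5,-1,13)$. This is the only representation satisfying condition 2, although $S$ has rank one.

## 4 Discussion

We have proved identifiability by writing down the inverse of the model. Each constraint has a visible role: $\bar w(t)=t$ locates the landmarks of the mean, $\bar a=1$ fixes its scale, the block structure separates the components, and $\|\mathbf c_j\|=1$ separates components from scores.

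The reconstruction applies to expected curves. Level sets are unstable under noise, so we do not propose (3) as an estimator. The proof also depends on amplitude variation being a single scaling factor; Chakraborty and Panaretos (2021) show that identifiability can fail with two amplitude components. Finally, we have not determined whether the lower bound on $|a_i|$ in Theorem 2 can be dropped.

## A Appendix

### A.1 Identifiability of the mean, scaling factors and warps

Let $g=|\mu|/\sup|\mu|$. Since $f_i\circ w_i=a_i\mu$ with $a_i\ne0$ and $w_i$ onto, we have $g_i\circ w_i=g$. For each $z$, the equation $g(t)=z$ has at most two solutions on each monotone piece of $\mu$, so its solutions form a finite list $\tau_1(z)<\tau_2(z)<\cdots$. The increasing bijection $w_i$ carries this list, in order, onto the solutions of $g_i(t)=z$:

$$w_i(\tau_l(z))=\tau_{il}(z).$$

Averaging over $i$ and using $\bar w(t)=t$ gives $\tau_l(z)=\bar\tau_{\cdot l}(z)$, which proves (3). Every $t\in T$ occurs in the list for $z=g(t)$, so (3) determines $w_i$ everywhere from $f_1,\ldots,f_n$. Then $\bar a=1$ gives $\mu=n^{-1}\sum_if_i\circ w_i$, and $a_i=f_i(w_i(t))/\mu(t)$ at any $t$ with $\mu(t)\neq0$. ∎

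### A.2 Identifiability of the components and scores

The B-splines are linearly independent, so the functions $w_i(t)-t$ determine their coefficient matrix $SC$. Its $k$th column is

$$\mathbf m_k=c_{jk}S_j,\qquad K_j\le k<K_{j+1},$$

with $c_{jk}>0$. By condition 2, the direction $\mathbf m_k/\|\mathbf m_k\|=S_j/\|S_j\|$ is defined for $2\le k<p$ and changes exactly when a new block begins. This determines $q$ and the delimiters. On block $j$ we have $\|\mathbf m_k\|=c_{jk}\|S_j\|$, so the nonzero entries of the unit vector $\mathbf c_j$ are obtained by normalizing the vector of these lengths. Finally, $S_j=\mathbf m_k/c_{jk}$ for any $k$ in the block. ∎

### A.3 Continuous means without flat parts

Let $\mu$ be continuous and constant on no interval, and mark a second representation of the $f_i$ with asterisks. With $\gamma_i=v_i^*\circ w_i$ we have $a_i\mu=a_i^*\mu^*\circ\gamma_i$. Fix $i$ and put $h=\gamma_1^{-1}\circ\gamma_i$. Then $\mu\circ h$ is a constant multiple of $\mu$, and comparing suprema gives $|\mu|\circ h=|\mu|$.

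Suppose that $h(t)\neq t$ for some $t$. As $h$ is increasing, the iterates $h^r(t)$ are monotone in $r$ and have a limit $L\in T$. For $u$ between $t$ and $h(t)$, the point $h^r(u)$ lies between $h^r(t)$ and $h^{r+1}(t)$, so

$$|\mu(u)|=\lim_{r\to\infty}|\mu(h^r(u))|=|\mu(L)|.$$

Thus $|\mu|$, and by continuity $\mu$, is constant on an interval, a contradiction.

Hence $\gamma_i=\gamma_1$, that is, $w_i=w_i^*\circ\gamma_1$ for all $i$. Averaging shows that $\gamma_1$ is the identity, so $w_i=w_i^*$. The last sentence of Appendix A.1 now gives $\mu$ and the $a_i$. ∎

### A.4 Bounding $A_n^{11}$

We write $\lesssim$ for inequality up to a constant independent of $n$, $i$ and the direction of differentiation, and $\asymp$ when this holds both ways. Matrix norms are Frobenius norms. The functions $w_i(t)-t$ are uniformly bounded and lie in a fixed finite-dimensional spline space, so $\delta\le w_i'\lesssim1$.

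Put $r_i=\dot f_i\circ w_i$. Differentiating $f_i\circ w_i=a_i\mu$ and changing variables in $Q$ gives

$$r_i=\dot a_i\mu+a_ie_i,\qquad e_i=\dot\mu-\mu'\dot w_i/w_i',\qquad Q=\sum_i\int r_i^2w_i'.$$

Consider first $Q_0=\sum_i\int e_i^2w_i'$, which is $Q$ in the model without scaling factors. Since $\sum_iw_i'=n$ and $\sum_i\dot w_i=0$, the cross term vanishes:

$$Q_0=n\int\dot\mu^2+\sum_i\int\frac{(\mu'\dot w_i)^2}{w_i'}.$$

By condition 1 the spline $\mu'$ has finitely many zeros, so $\int(\mu')^2\boldsymbol\beta\boldsymbol\beta^\top$ is positive definite. The last sum is therefore $\asymp\|\dot SC+S\dot C\|^2$. The vectors $\mathbf c_1,\dot{\mathbf c}_1,\ldots,\mathbf c_q,\dot{\mathbf c}_q$ are mutually orthogonal, because the blocks are disjoint and $\|\mathbf c_j\|=1$. Also $\|\dot{\mathbf c}_j\|\asymp\|\dot{\mathbf y}_j\|$, because $\mathbf c_j$ and $\mathbf y_j$ are smooth functions of each other. Hence

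$$Q_0\asymp n\|\dot{\mathbf d}\|^2+\sum_j\|S_j\|^2\|\dot{\mathbf y}_j\|^2+\|\dot S\|^2. \tag{4}$$

To include the scaling factors, let $t_0$ maximize $|\mu|$. Either $\mu'(t_0)=0$, or $t_0$ is an endpoint and every $\dot w_i(t_0)$ is zero. In both cases

$$r_i(t_0)=\dot a_i\mu(t_0)+a_i\dot\mu(t_0),$$

and averaging gives $\dot\mu(t_0)=\bar r(t_0)$. Since $\mu(t_0)\ne0$ and $\sum_ia_i^2=O(n)$,

$$\sum_i\dot a_i^2\lesssim\sum_ir_i(t_0)^2+n\bar r(t_0)^2\le2\sum_ir_i(t_0)^2\lesssim Q.$$

The last step uses $w_i'\asymp1$ and the equivalence of the supremum and $L^2$ norms of $r_iw_i'$, a piecewise polynomial with fixed knots and bounded degree. As $|a_i|\ge\delta$, it follows that

$$\delta^2Q_0\le\sum_i\int(r_i-\dot a_i\mu)^2w_i'\lesssim Q.$$

Together with (4), this yields

$$n\|\dot{\mathbf d}\|^2+\sum_j\|S_j\|^2\|\dot{\mathbf y}_j\|^2+\|\dot S\|^2+\sum_i\dot a_i^2\lesssim Q. \tag{5}$$

If no $S_j$ is zero, the left side is positive definite, so $A_n$ is invertible. The left side is also block diagonal in $\mathbf d$, the $\mathbf y_j$ and the individual parameters. Inversion reverses the order of positive definite matrices, so $\|S_j\|^2\ge\delta n$ gives $A_n^{11}=O(n^{-1})$. This proves Theorem 2. ∎

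For the counterexample, take $q=1$, $p\ge4$ and all $a_i=1$. Let $s_{11}=-s_{21}=\epsilon$ for a small fixed $\epsilon>0$, and $s_{i1}=0$ for $i\ge3$. With any $\mu=\mathbf d^\top\tilde{\boldsymbol\beta}$ satisfying condition 1, all the original assumptions hold, including the rank assumption, and $A_n$ is positive definite by (5). Changing $\mathbf y_1$ affects only $f_1$ and $f_2$, so the corresponding diagonal entries of $A_n$ do not depend on $n$. Every positive definite matrix satisfies $(A^{-1})_{kk}\ge1/A_{kk}$, so $A_n^{11}$ does not tend to zero.
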